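\documentclass[sigconf,nonacm]{acmart}
\usepackage{bm}
\AtEndPreamble{\theoremstyle{acmdefinition}\newtheorem{remark}[theorem]{Remark}}
\newcommand{\Rec}{\mathrm{Recall}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Can Graph Convolution Replace Training for Recommendation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Closed-form graph filters match trained embeddings on standard benchmarks for collaborative filtering (CF), which has suggested that graph convolution can take the place of training. We prove that in general it cannot. Suppose that a user-item graph has $n$ nodes, has $D$ interactions per node, and is represented by some embedding with margin $\gamma$. On every such graph, convex training recovers a $1-O(1/(\gamma\sqrt D))$ fraction of the held-out interactions. We then fix $\gamma=1/4$ and let $D$ be arbitrarily large. On one family of graphs, every spectral filter has recall arbitrarily close to zero, even if its frequency response is chosen for each user with knowledge of the test set. On a second family, the same holds for every graph neural network with $c\log n/\log D$ layers and $n^{0.99}$ bits of trained weights. This depth bound is optimal up to the constant $c$. The second family comes from a construction of constant-margin graphs whose girth is within a constant factor of the Moore bound. On it, LightGCN trained to a norm-constrained optimum of the BPR loss has recall tending to one, while untrained LightGCN of any dimension has recall tending to zero.
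\end{abstract}

\maketitle

\section{Introduction}
Collaborative filtering (CF) predicts the unobserved interactions of a user from the observed interactions of all users. The usual approach assigns an embedding to each user and item and trains it with a ranking loss \cite{rendle2009bpr}. Graph convolutional networks (GCNs) such as LightGCN \cite{he2020lightgcn} also propagate the embeddings over the interaction graph.

Shen et al.~\cite{shen2021} asked which of these ingredients is essential, and how much of the training cost can be removed. They found that an \emph{untrained} LightGCN becomes competitive as its dimension grows, and that its limit is a low-pass graph filter. They placed several classic methods in the same framework and proposed GF-CF, a closed-form filter that competes with deep models at a small fraction of their cost. Their explanation is that the loss and the filter draw on the same information, so that a suitable filter may make training unnecessary. Many training-free recommenders followed \cite{choi2023,liu2023,peng2024}.

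This leaves a basic question open: \emph{whenever trained embeddings recommend well, does some graph convolution recommend well too?} Experiments cannot settle it, since the failure of one filter might be repaired by another frequency response, another normalization, or more layers. Bounds on the embeddings that a filter can generate \cite{peng2024} do not settle it either, since many different embeddings give the same ranking.

This paper gives a negative answer in terms of recall on held-out data. We work with graphs that some embedding represents with a margin, so the interacted pairs are exactly the similar pairs. Training succeeds on all such graphs once the number of interactions per node exceeds a constant. Both standard forms of graph convolution can fail almost completely on them. Spectral convolution fails because it combines the users of an item through one number per user. Spatial convolution fails because the evidence for an interaction can lie entirely in long cycles.

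Our contributions are the following (see also Table~\ref{tab:summary}).
\begin{enumerate}
\item We give a recall guarantee for convex training on every graph with a margin. It needs no generative model and has no logarithmic factor. Its ingredients are known, and it is the reference point for the other results.
\item We construct graphs of margin $1/4$ and arbitrarily large degree on which all graph filters fail. This covers the unified framework of \cite{shen2021} at any depth, including filters tuned for each user on the test set.
\item We show that the depth needed by a graph neural network without per-node parameters to match training is $\Theta(\log n/\log D)$, for $D$ from a large constant up to $\exp(\Theta(\sqrt{\log n}))$. The main step is a construction of graphs with constant margin and nearly optimal girth.
\item We separate trained from untrained LightGCN under the BPR loss, with recall tending to one and to zero, respectively.
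\end{enumerate}

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:train} treats training, and Section~\ref{sec:limits} gives the limits of graph convolution. Section~\ref{sec:lgcn} applies them to LightGCN. Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:con} concludes, and Section~\ref{sec:proofs} contains all proofs.

\begin{table}[t]
\caption{Worst-case recall on graphs with margin $1/4$, $n$ nodes and at least $Dn$ interactions. Here $K$ is the list length and $L$ is the depth.}
\label{tab:summary}
\resizebox{\columnwidth}{!}{
\begin{tabular}{l|c|c}
\hline
Recommender & Recall & Theorem\\ \hline\hline
Trained embeddings & $\ge 1-O(D^{-1/2})$ & \ref{thm:train}\\
Any graph filter & arbitrarily small & \ref{thm:filter}\\
Any local rule, $L\le c\log n/\log D$ & $\le Kn^{-\Omega(1)}$ & \ref{thm:local}\\
Best local rule, $L=C\log n/\log D$ & $\ge 1-O(D^{-1/4})$ & \ref{thm:upper}\\ \hline
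\end{tabular}}
\end{table}

\section{Preliminaries}\label{sec:pre}
\subsection{Notations and Terminology}
Let $\cG=(\mathcal U,\mathcal I,\cE)$ be the bipartite graph of all interactions between users and items, before any split. Write $n=|\mathcal U|+|\mathcal I|$, and let $N_{\max}$ be the largest degree of a user. We put $z_+=\max\{z,0\}$.

Fix a training ratio $\rho\in(0,1)$, for example $0.8$. Each edge is observed independently with probability $\rho$ and is \emph{held out} otherwise. The observed edges form the \emph{training graph}. Its matrix is $\bm R\in\{0,1\}^{|\mathcal U|\times|\mathcal I|}$, with rows $\bm r_u$. The held-out items of user $u$ form the set $\mathcal T_u$.

A recommender outputs scores $s_{ui}$. The \emph{candidates} of $u$ are the items with $R_{ui}=0$. The list $\mathcal L_u$ consists of the $K$ candidates with the highest scores, with ties broken uniformly at random. We measure
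\[
\Rec@K=\frac{1}{(1-\rho)|\cE|}\,\Ex\sum_{u}|\mathcal T_u\cap\mathcal L_u|.
\]
We write $\Rec@*$ when the list of each user $u$ has length exactly $|\mathcal T_u|$. Thus $\Rec@K\ge\Rec@*$ for $K\ge N_{\max}$.

\subsection{Margin}
\begin{definition}[Margin]\label{def:margin}
The graph $\cG$ has margin $\gamma\in(0,1]$ if there are vectors $\bm e_u,\bm e_i$ of norm at most one, in any dimension, and a threshold $\theta\in[-1,1]$ such that
\[
\bm e_u^T\bm e_i\ge\theta+\gamma\ \text{ if }(u,i)\in\cE,\qquad
\bm e_u^T\bm e_i\le\theta\ \text{ otherwise.}
\]
\end{definition}
These vectors are not given to the recommender. The definition only says that the dot product model can express the data robustly.

\subsection{Graph Filters and LightGCN Brief}
Let $\bm D_U,\bm D_I$ be the degree matrices of the training graph, and let $\tilde{\bm R}=\bm D_U^{-1/2}\bm R\bm D_I^{-1/2}$, with $0^{-1/2}=0$. Let $\bm U$ be an orthonormal eigenbasis of $\tilde{\bm R}^T\tilde{\bm R}$. The framework of \cite{shen2021} scores the items by
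\begin{equation}\label{eq:filter}
\bm s_u=\bm r_u\,\bm\Phi\,\bm U\,\mathrm{Diag}(h_1,\dots,h_{|\mathcal I|})\,\bm U^T\bm\Phi',
\end{equation}
where $h_j$ is the gain at the $j$-th frequency and $\bm\Phi,\bm\Phi'$ rescale by degree. We allow more freedom than that framework does.

\begin{definition}[Graph Filter]\label{def:filter}
A graph filter is a finite sum of terms \eqref{eq:filter}. In each term, $\bm\Phi$, $\bm\Phi'$ and the two normalizing matrices in $\tilde{\bm R}$ may be any diagonal matrices whose entries are functions of the training degree. The gains are arbitrary real numbers, except that they are equal on the kernel of $\tilde{\bm R}$. All these choices may depend on $u$, $\bm R$ and $\cG$.
\end{definition}

This includes the neighborhood method, the low-rank factorization, the ridge auto-encoder and the infinite-dimensional LightGCN analyzed in \cite{shen2021}. It also includes GF-CF,
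\[
\bm s_u=\bm r_u\big(\tilde{\bm R}^T\tilde{\bm R}+\alpha\bm D_I^{-1/2}\bar{\bm U}\bar{\bm U}^T\bm D_I^{1/2}\big),
\]
where $\bar{\bm U}$ holds the right singular vectors for the leading nonzero singular values of $\tilde{\bm R}$.

LightGCN \cite{he2020lightgcn} with $\ell$ layers maps initial embeddings $\bm E^{(0)}$ to $\bm E=\sum_{k=0}^{\ell}\alpha_k\tilde{\bm A}^k\bm E^{(0)}$, where $\tilde{\bm A}$ is the normalized adjacency matrix of the training graph. It predicts $s_{ui}=\bm e_u^T\bm e_i$. In the untrained model, the rows of $\bm E^{(0)}$ are i.i.d. The trained model minimizes the Bayesian personalized ranking (BPR) loss \cite{rendle2009bpr}
\begin{equation}\label{eq:bpr}
l_{\mathrm{BPR}}=\sum_{(u,i):R_{ui}=1}\ \sum_{j:R_{uj}=0}\ln\big(1+e^{s_{uj}-s_{ui}}\big).
\end{equation}

\section{On the Power of Training}\label{sec:train}
We first show that a margin is enough for training to succeed. Let $\mathcal M$ be the set of matrices with entries $M_{ui}=\bm e_u^T\bm e_i-\theta$, where all vectors have norm at most one and $|\theta|\le1$. This set is compact and convex. Put $\psi(z)=(\gamma-z)_+-z$ and consider
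\begin{equation}\label{eq:train}
\underset{\bm M\in\mathcal M}{\text{minimize}}\quad
l(\bm M)=\sum_{u,i}\Big[(M_{ui})_++\frac{R_{ui}}{\rho}\,\psi(M_{ui})\Big].
\end{equation}
This is a semidefinite program. The first term pushes every score down to the threshold. The second term pulls the observed pairs above the margin, and in expectation it cancels the push on all true interactions. The correction is the one used for learning from positive and unlabeled data \cite{duplessis2015}.

\begin{theorem}\label{thm:train}
Suppose that $|\cE|\ge Dn$ and that $\cG$ differs in at most $\eta|\cE|$ pairs from a graph of margin $\gamma$. If a minimizer of \eqref{eq:train} is used as the score matrix, then
\[
\Rec@*\ \ge\ 1-\frac{1}{\gamma(1-\rho)}\Big(\frac{36}{\sqrt{\rho D}}+5\eta\Big).
\]
\end{theorem}

\begin{remark}[Interpretations of Theorem~\ref{thm:train}]\label{rem:train}
The bound does not depend on the number of items, so a constant number of interactions per node suffices. The trained model can also be made small. A Johnson--Lindenstrauss projection to dimension $O(\gamma^{-2}\log n)$, followed by rounding, changes every score by at most $\gamma/4$. By the proof of Lemma~\ref{lem:pair}, this at most doubles the error term. For constant $\gamma$, the resulting embeddings occupy $n\,\mathrm{polylog}(n)$ bits and need no propagation.
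\end{remark}

\section{The Limits of Graph Convolution}\label{sec:limits}
Every graph constructed in this section has margin $1/4$ and at least $Dn$ edges. Training therefore attains $\Rec@*\ge1-O(D^{-1/2})$ on it. We treat spectral convolution first and spatial convolution second.

\subsection{Spectral Convolution}
Eigenvectors of a randomly split graph are hard to control. We avoid them by isolating one property that all filters share.

\begin{definition}[Monotone Aggregation]\label{def:agg}
Scores are a monotone aggregation on $\bm R$ if, for each user $u$ and each $d\ge0$, there are weights $w_{u,d}:\mathcal U\to\mathbb R$ and a symmetric, coordinatewise nondecreasing function $F_{u,d}:\mathbb R^d\to\mathbb R$ such that
\[
s_{ui}=F_{u,d}\big(w_{u,d}(v_1),\dots,w_{u,d}(v_d)\big)
\]
for every candidate $i$ of $u$ whose users in the training graph are $v_1,\dots,v_d$. For $d=0$, the function is a constant.
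\end{definition}

\begin{proposition}\label{prop:agg}
The scores of every graph filter are a monotone aggregation on $\bm R$.
\end{proposition}

\begin{theorem}\label{thm:filter}
For all integers $D,\kappa\ge1$ and every $\epsilon\in(0,1)$, there is a graph of margin $1/4$ and minimum degree at least $2D$ with the following property. Every recommender whose scores are a monotone aggregation on $\bm R$ satisfies
\[
\Rec@K\le\epsilon\qquad\text{for }K=\kappa N_{\max},
\]
even if it knows the held-out edges. In particular, this holds for every graph filter. For fixed $\rho$, the graph has $\log n=O(D^4/\epsilon+D\log\kappa)$.
\end{theorem}

\begin{remark}[Interpretations of Theorem~\ref{thm:filter}]
In the construction, the users similar to $u$ are arranged in grids. The items of $u$ are the columns of these grids, and there are many decoy items along the rows. Any weights that favor many columns also favor a row, so the decoys fill the list. Each decoy misleads many users but has few users of its own. Decoys thus account for a negligible share of the interactions, and recommending them earns almost no recall. Changing the frequency response, the depth or the degree normalization only changes the weights, and so cannot help.
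\end{remark}

\subsection{Spatial Convolution}
Nonlinear networks with vector-valued messages need not satisfy Definition~\ref{def:agg}. They are limited by their depth instead.

\begin{definition}[Local Recommender]\label{def:local}
Give each node an independent uniform label in $[0,1]$. The \emph{view} of $(u,i)$ is the labeled subgraph of the training graph induced by the nodes within distance $L$ of $u$ or $i$, with $u$ and $i$ marked. An \emph{$L$-local rule} computes $s_{ui}$ as a measurable function of the isomorphism class of this view. An \emph{$L$-local recommender with $b$ trained bits} selects one of $2^b$ such rules. The family may depend on $\cG$, and the selection may depend on $\cG$, $\bm R$ and the labels.
\end{definition}

The labels can supply random features of any dimension. A message-passing network with fewer than $L$ layers is $L$-local, whatever its width, nonlinearity and decoder. So are predictors that process an enclosing subgraph of radius $L$, such as the structural version of SEAL \cite{zhang2018}. Their shared weights are the trained bits.

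One might expect a graph with large degree and large margin to have many short cycles, because the items of a user are all similar. The next theorem shows that it need not have any.

\begin{theorem}\label{thm:girth}
There is an absolute constant $C$ such that, for all integers $D\ge2$ and $g\ge4$, some bipartite graph with $n_0\le D^{C(g+\log D)}$ nodes has the following properties.
\begin{enumerate}
\item It has more than $Dn_0$ edges, and all degrees lie in $(D,32D]$.
\item It has no cycle of length at most $g$.
\item It has unit embeddings with $\bm e_u^T\bm e_i=1/2$ on edges and $\bm e_u^T\bm e_i\le1/4$ on all other user-item pairs.
\end{enumerate}
\end{theorem}

The Moore bound says that every graph of minimum degree above $D$ has a cycle of length $O(\log n_0/\log D)$. Hence the girth in Theorem~\ref{thm:girth} is optimal up to a constant factor when $g\ge\log D$, even among graphs with no margin. Once an edge of this graph is held out, its endpoints are far apart. This leads to our second separation.

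\begin{theorem}\label{thm:local}
Let $D\ge2$, $L\ge1$ and $q\ge4$ be integers. There is a graph of margin $1/4$ with $|\cE|\ge Dn$, all degrees in $(D,32D]$, and
\[
D^{q(L+1)}\le n\le D^{C'q(L+\log D)},
\]
where $C'$ is an absolute constant, such that the following holds. For every $K$, every $L$-local recommender with at most $n^{1-4/q}$ trained bits satisfies
\[
\Rec@K\le\frac{K+1}{(1-\rho)\,n^{1/q}}.
\]
\end{theorem}

\begin{remark}[Interpretations of Theorem~\ref{thm:local}]
Take $q=400$ and $L\ge\log D$, so that $L=\Theta(\log n/\log D)$. A network of this depth fails even with $n^{0.99}$ bits of weights fitted to the test set. By Remark~\ref{rem:train}, per-node embeddings with $n\,\mathrm{polylog}(n)$ bits succeed with no layers at all. On these graphs, the essential component of a GCN is the trained embedding of each node.
\end{remark}

\subsection{A Matching Depth Bound}
The depth in Theorem~\ref{thm:local} cannot be improved by more than a constant factor.

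\begin{theorem}\label{thm:upper}
For all $n\ge D\ge2$, $\gamma$ and $\rho$, there is an $L$-local rule with $L=O(\log n/\log D)$ such that, on every $n$-node graph with margin $\gamma$ and $|\cE|\ge Dn$,
\[
\Rec@*\ \ge\ 1-\frac{324}{\gamma(1-\rho)\sqrt\rho\,D^{1/4}}.
\]
\end{theorem}

The rule solves \eqref{eq:train} on random clusters of small radius and averages the answers. It shows how far information must travel, and it is not meant as a cheaper substitute for training.

\section{Trained versus Untrained LightGCN}\label{sec:lgcn}
We now return to the comparison that motivated \cite{shen2021}. Theorem~\ref{thm:train} uses a hinge loss, but on the graphs of Theorem~\ref{thm:local} the BPR loss also works.

\begin{theorem}\label{thm:bpr}
On the graph constructed for Theorem~\ref{thm:local}, let the embeddings minimize \eqref{eq:bpr} among all vectors in $\mathbb R^n$ of squared norm at most $4\ln n$. Then for $1\le K\le|\mathcal I|-32D$,
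\[
\Rec@K\ \ge\ 1-\frac{1}{1-\rho}\Big(\frac{34D}{K}+\frac{104\ln n}{\sqrt{\rho D}}\Big).
\]
\end{theorem}

\begin{remark}[Interpretations of Theorem~\ref{thm:bpr}]
A two-layer LightGCN with equal layer weights has $\bm E=\frac13(\bm I+\tilde{\bm A}+\tilde{\bm A}^2)\bm E^{(0)}$. This map is invertible because $1+x+x^2>0$. The theorem therefore describes the global optimum of that model under a norm bound on its final embeddings.

Now take $q=4$, $L=\lceil D^{1/4}\rceil$ and $K=D^2$, and let $D\to\infty$. Then $\ln n=\Theta(D^{1/4}\log D)$, so the trained model has recall tending to one. By Theorem~\ref{thm:local}, an untrained LightGCN of any dimension with fewer than $L=\Theta(\log n/\log\log n)$ layers has recall at most $n^{-1/4+o(1)}$.
\end{remark}

\section{Related Works}\label{sec:related}
\subsection{Collaborative Filtering Methods}
Work after GF-CF has mainly sought better filters \cite{choi2023,liu2023,he2026}. The closest study of their limits is by Peng et al.~\cite{peng2024}. They show that a shared filter cannot generate arbitrary multidimensional embeddings, and they observe that training beats filtering on very sparse splits. In the other direction, Guo et al.~\cite{guo2026} analyze the noise of trained embeddings on unpopular items. We know of no earlier bound on held-out recall that applies to all filters on data where training provably succeeds.

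Theorem~\ref{thm:train} combines existing tools. Maximum-margin factorization and its Rademacher analysis are due to Srebro et al.~\cite{srebro2004,srebro2005}. Convex unbiased losses for positive and unlabeled data are due to du Plessis et al.~\cite{duplessis2015}. Hsieh et al.~\cite{hsieh2015} study matrix completion from such data under a nuclear norm bound. Our formulation measures the error relative to the number of interactions, as recall on a sparse graph requires.

\subsection{Local Methods for Link Prediction}
Zhang and Chen \cite{zhang2018} show that decaying path heuristics are well approximated from small enclosing subgraphs. Theorem~\ref{thm:local} shows that no such locality principle holds for trained embeddings. The inability of structural node representations to distinguish symmetric nodes in link prediction is known \cite{srinivasan2020,zhou2022}, and our use of disjoint copies follows that idea. Methods that view both endpoints jointly escape this obstacle by detecting short paths, and Theorem~\ref{thm:girth} removes those paths while keeping the data learnable. Depth lower bounds for other graph problems appear in \cite{loukas2020}. The clustering in Theorem~\ref{thm:upper} is that of Miller, Peng and Xu \cite{miller2013}.

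\subsection{Margins of Sparse Graphs}
Adjacency in the hypercube is a standard example of constant margin with unbounded degree \cite{hhh2023}, and the embedding behind Theorem~\ref{thm:filter} builds on it. Theorem~\ref{thm:girth} applies the deletion method of Erd\H{o}s \cite{erdos1959} to the bilinear forms graph \cite{delsarte1978}. Its new point is that thin rectangular matrices give girth of optimal order. By contrast, Balla, Hambardzumyan and Tomon \cite{balla2025} prove that a graph of degeneracy $d$ without four-cycles has factorization norm $\Theta(\sqrt d)$. So fitting the zeros and ones of our graphs exactly needs unbounded norms, although ranking them does not.

\section{Conclusions}\label{sec:con}
On graphs with a constant margin, training recovers almost all held-out interactions from a constant number of interactions per node. Graph filters cannot do so at any depth, and general graph networks need depth $\Theta(\log n/\log D)$ or a nearly linear number of trained bits.

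These are worst-case results on very large graphs, and they agree with the strong performance of filters on current benchmarks. They show that any explanation of that performance must use more than the existence of good embeddings. Our training guarantees concern global optima and do not analyze stochastic gradient descent. The two separations use different graphs, and we leave open whether one graph can defeat both forms of convolution. We also leave open the case of linear models with item-specific parameters, such as EASE \cite{steck2019} and the item-side filters of \cite{peng2024}, which Definition~\ref{def:agg} does not cover.

\section{Proofs}\label{sec:proofs}
Let $\mathcal B_\Lambda$ be the convex set of matrices with entries $\bm x_u^T\bm y_i$, where all squared norms are at most $\Lambda$. The vectors $(\bm e_u,-\theta)$ and $(\bm e_i,1)$ show that $\mathcal M\subset\mathcal B_2$. Put
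\[
\xi=\sqrt{n|\cE|/\rho},\qquad Y=\sum_{e\in\cE}\Big(\frac{R_e}{\rho}-1\Big).
\]
Then $\Ex Y=0$, and $\xi\le|\cE|/\sqrt{\rho D}$ when $|\cE|\ge Dn$. For a function $f$, define
\[
\Delta_f(\bm M)=\sum_{e\in\cE}\Big(\frac{R_e}{\rho}-1\Big)\big(f(M_e)-f(0)\big),
\]
so that
\begin{equation}\label{eq:transfer}
\frac1\rho\sum_{e\in\cE}R_ef(M_e)=\sum_{e\in\cE}f(M_e)+\Delta_f(\bm M)+f(0)Y.
\end{equation}
Finally, let $H_{ui}(z)=(\gamma-z)_+$ if $(u,i)\in\cE$, and $H_{ui}(z)=z_+$ otherwise. Write $H(\bm M)=\sum_{u,i}H_{ui}(M_{ui})$.

\subsection{Proof of Theorem~\ref{thm:train}}
\begin{proof}
Since $z_+-z=(-z)_+$, identity \eqref{eq:transfer} gives
\begin{equation}\label{eq:decomp}
l(\bm M)=\bar l(\bm M)+\Delta_\psi(\bm M)+\gamma Y,
\end{equation}
where $\bar l(\bm M)=H(\bm M)+\sum_{e\in\cE}(-M_e)_+$.

Let $\bm M^*\in\mathcal M$ represent the nearby graph of margin $\gamma$. A pair on which the two graphs agree contributes zero to $\bar l(\bm M^*)$. Any other pair contributes at most $5$, because $|M^*_{ui}|\le2$ and $\gamma\le1$. For a minimizer $\hat{\bm M}$, the inequality $l(\hat{\bm M})\le l(\bm M^*)$ therefore yields
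\[
H(\hat{\bm M})\le5\eta|\cE|+\Delta_\psi(\bm M^*)-\Delta_\psi(\hat{\bm M}).
\]
The middle term has mean zero, and $\psi$ is $2$-Lipschitz. Lemma~\ref{lem:dev} gives $\Ex H(\hat{\bm M})\le5\eta|\cE|+36\xi$. Lemma~\ref{lem:pair} completes the proof.
\end{proof}

\begin{lemma}\label{lem:dev}
If $f$ is $c$-Lipschitz, then
\[
\Ex\sup_{\bm M\in\mathcal B_\Lambda}|\Delta_f(\bm M)|\le9c\Lambda\xi.
\]
\end{lemma}
\begin{proof}
Let $\sigma_e$ be independent uniform signs and let $f_0=f-f(0)$. Symmetrization and the contraction inequality \cite[Lemma~6.3 and Theorem~4.12]{ledoux1991} give, in turn,
\begin{align*}
\Ex\sup|\Delta_f(\bm M)|
&\le\frac2\rho\,\Ex\sup\Big|\sum_e\sigma_eR_ef_0(M_e)\Big|\\
&\le\frac{4c}\rho\,\Ex\sup\Big|\sum_e\sigma_eR_eM_e\Big|.
\end{align*}
By Grothendieck's inequality with Krivine's constant \cite{krivine1979}, the last supremum is at most
\[
1.79\,\Lambda\max_{x_u,y_i\in\{\pm1\}}\sum_{(u,i)\in\cE}\sigma_{ui}R_{ui}x_uy_i.
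\]
Given $\bm R$, this is a maximum of $2^n$ sub-Gaussian sums with variance proxy $\sum_eR_e$. The mean of the maximum is at most $(2n\ln2\sum_eR_e)^{1/2}$. Averaging over $\bm R$ gives at most $(2n\rho|\cE|\ln2)^{1/2}$. Finally, $4\cdot1.79\sqrt{2\ln2}<9$.
\end{proof}

\begin{lemma}\label{lem:pair}
With scores $\bm M$ and lists of length $|\mathcal T_u|$, at most $H(\bm M)/\gamma$ held-out edges are missed.
\end{lemma}
\begin{proof}
For each user $u$, the number of missed held-out items equals the number of listed non-neighbors. Match each missed item $i$ with a distinct listed non-neighbor $j$. Then $M_{uj}\ge M_{ui}$, so $(M_{uj})_++(\gamma-M_{ui})_+\ge\gamma$. Sum over the matched pairs.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:agg}}
\begin{proof}
Consider one term \eqref{eq:filter}, with $\tilde{\bm R}=\bm\Psi\bm R\bm\Psi'$, and let $h_0$ be the gain on the kernel of $\tilde{\bm R}$. Every eigenvector outside the kernel lies in the row space of $\tilde{\bm R}$. Hence
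\[
\bm U\,\mathrm{Diag}(h_1,\dots,h_{|\mathcal I|})\,\bm U^T=h_0\bm I+\bm X\bm R\bm\Psi'
\]
for some matrix $\bm X$. The term thus equals $h_0\bm r_u\bm\Phi\bm\Phi'+\bm z\bm R\bm\Psi'\bm\Phi'$ for some row vector $\bm z$ indexed by users.

The first summand vanishes on the candidates of $u$. At an item with training users $v_1,\dots,v_d$, the second equals $\sum_{j}\phi(d)z_{v_j}$, where $\phi(d)$ is the diagonal entry of $\bm\Psi'\bm\Phi'$ at degree $d$. Take $F_{u,d}$ to be the sum and $w_{u,d}(v)=\phi(d)z_v$. For several terms, add their weights.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:filter}}
\begin{proof}
Set $\delta=(1-\rho)\epsilon/6$ and $k=2D$. Define, in this order,
\begin{gather*}
B=\lceil k^3/\delta\rceil,\qquad W=\lceil2\kappa B/\delta^2\rceil,\\
p_0=\min\{\rho,1-\rho\}^B,\qquad N=W\big\lceil p_0^{-1}\ln(k2^BW/\delta)\big\rceil,\\
t=\lceil kN/\delta\rceil,\qquad m=tB.
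\end{gather*}
Then each of $kN$, $kB$ and $k^3t$ is at most $\delta m$.

\emph{The graph.} Partition $[m]$ into $t$ blocks of size $B$. The users are the $k$-subsets of $[m]$. There are two kinds of items.
\begin{itemize}
\item A \emph{genuine} item is a $(k+1)$-subset $x$. Its users are the $k$-subsets of $x$.
\item For each $(k-1)$-subset $A$ and each block $\beta$, there are $N$ \emph{decoys} of type $(A,\beta)$. Their users are the sets $A\cup\{b\}$ with $b\in\beta\setminus A$.
\end{itemize}
Every user has degree $m-k+kN\in[m,2m]$. Genuine items have degree $k+1$, and decoys have degree at least $B-k+1\ge k$. Also $n\le3m^{k+1}$ and $\log m=O(B+\log\kappa)$, which gives the size bound.

\emph{The margin.} Take unit vectors $\bm g_0,\bm g_1$ with inner product $1/2$. For $X\subset[m]$, let $\varphi(X)=\bigotimes_{j=1}^m\bm g_{1[j\in X]}$. Then
\[
\varphi(X)^T\varphi(X')=2^{-|X\triangle X'|}.
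\]
Let $c(X)\in\mathbb Z^t$ count the elements of $X$ in each block, and let $\bm 1_\beta$ be the coordinate vector of block $\beta$. Let $\chi(\cdot)$ assign orthonormal vectors to distinct count vectors. Define the unit vectors
\begin{align*}
\bm e_u&=2^{-1/2}\big(\varphi(u),\ \varphi(u)\otimes\chi(c(u))\big),\\
\bm e_x&=\big(\varphi(x),\ \bm0\big),\\
\bm e_{(A,\beta)}&=\big(\bm0,\ \varphi(A)\otimes\chi(c(A)+\bm1_\beta)\big).
\end{align*}
Each edge has inner product $2^{-3/2}$. For a non-edge there are two cases. If the two sets have symmetric difference at least three, the inner product is at most $2^{-7/2}$. Otherwise the item is a decoy and $u=A\cup\{b\}$ with $b\notin\beta$, so the inner product is zero. The gap $2^{-3/2}-2^{-7/2}$ exceeds $1/4$.

\emph{Rows and columns.} Fix a user $u$ and a block $\beta$ disjoint from $u$. Consider the grid of users
\[
v_{ab}=(u\setminus\{a\})\cup\{b\},\qquad a\in u,\ b\in\beta.
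\]
The users of the genuine item $x_b=u\cup\{b\}$ are $u$ and column $b$. The users of a decoy of type $(u\setminus\{a\},\beta)$ are exactly row $a$. In particular, these decoys are candidates of $u$. We call them, and the items $x_b$, the decoys and genuine items \emph{of the block}.

Call $\beta$ \emph{complete} if, for every $a\in u$ and $P\subset\beta$, at least $W$ decoys of type $(u\setminus\{a\},\beta)$ have training users exactly $\{v_{ab}:b\in P\}$. A decoy shows a prescribed pattern with probability at least $p_0$. Divide the $N$ decoys of each type into $W$ equal batches. A batch misses a given pattern with probability at most $\delta/(k2^BW)$. By a union bound, $\beta$ is complete with probability at least $1-\delta$.

\emph{Claim.} Let $\beta$ be complete, and let $X$ be a set of $k^3$ genuine items of the block that are held out for $u$. Under every monotone aggregation, at least $W$ decoys of the block have score at least $\min_{x\in X}s_{ux}$.

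The training users of $x_b\in X$ all lie in column $b$, so its training degree is at most $k$. If some item of $X$ has training degree zero, the decoys with $P=\emptyset$ have the same score, and the claim holds. Otherwise label each $x_b\in X$ by a pair $(d,a)$. Here $d\in[k]$ is its training degree, and $v_{ab}$ maximizes $w_{u,d}$ among its training users. There are $k^2$ labels, so at least $k$ items share a label $(d,a)$. Choose $d$ of them and let $P$ be their columns. Let $b^*\in P$ minimize $w_{u,d}(v_{ab})$, with minimum $\omega$.

A decoy $j$ with training users $\{v_{ab}:b\in P\}$ has degree $d$, and all its weights are at least $\omega$. The item $x_{b^*}$ has degree $d$, and all its weights are at most $\omega$. Therefore
\[
s_{uj}\ge F_{u,d}(\omega,\dots,\omega)\ge s_{ux_{b^*}}.
\]
Completeness supplies $W$ such decoys, which proves the claim.

\emph{Counting the hits of $u$.} We concede four sets of neighbors of $u$ to the recommender. Each has expected size at most $\delta m$:
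\begin{enumerate}
\item the $kN$ decoys adjacent to $u$;
\item the items $u\cup\{b\}$ with $b$ in a block that meets $u$;
\item the genuine items of the incomplete blocks;
\item in each complete block, the $k^3$ held-out genuine items with the highest scores, or all of them if there are fewer.
\end{enumerate}
For each block that still has held-out items, let $\tau_\beta$ be the lowest score conceded in it. Order these blocks by decreasing $\tau_\beta$. Also concede the first $\lfloor\delta t\rfloor$ of them, which hold at most $\delta m$ genuine items.

A remaining item lies in the $j$-th block for some $j>\delta t$. By the claim, each of the first $j$ blocks has $W$ decoys that score at least as much as this item, and these decoys are distinct. Under random tie-breaking, each of them is at least as likely to be listed as the item. So the item is listed with probability at most
\[
\frac{K}{jW}\le\frac{2\kappa m}{\delta tW}=\frac{2\kappa B}{\delta W}\le\delta.
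\]
At most $m$ items remain, so $\Ex|\mathcal T_u\cap\mathcal L_u|\le6\delta m$. Every user has degree at least $m$. Summing over users gives $\Rec@K\le6\delta/(1-\rho)=\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:girth}}
\begin{proof}
Put $\lambda=4D$, $a=\lceil2\log_2(32\lambda)\rceil$ and $b=a+g$. Let $V=\mathbb F_2^{a\times b}$, and let $S\subset V$ be the set of matrices of rank one. Set $p=\lambda/|S|<1/2$ and $\mu=|V|/|S|$. Independently, make each matrix a user with probability $p$, an item with probability $p$, and neither otherwise. Join a user and an item when their difference lies in $S$.

\emph{The margin.} Give $Z\in V$ the unit vector
\[
\bm e_Z=2^{-(a+b)/2}\big((-1)^{x^TZy}\big)_{x\in\mathbb F_2^a,\ y\in\mathbb F_2^b}.
\]
Averaging over $x$ first gives
\[
\bm e_Z^T\bm e_{Z'}=\mathbb P_y\big((Z-Z')y=0\big)=2^{-\mathrm{rank}(Z-Z')}.
\]
No matrix is both a user and an item. Hence property (3) holds for this graph and for all its induced subgraphs.

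\emph{Short cycles.} The expected numbers of nodes and edges are $2\mu\lambda$ and $\mu\lambda^2$. Let $P_\ell$ be the probability that $\ell$ independent uniform elements of $S$ sum to zero. A cycle is specified by a starting user and its successive differences. For $4\le\ell\le g$, Lemma~\ref{lem:rank} bounds the expected number of $\ell$-cycles by
\[
|V|\,|S|^\ell P_\ell\,p^\ell=\mu\lambda^\ell|S|P_\ell\le\mu\big(8\lambda2^{-a/2}\big)^\ell\le\mu4^{-\ell}.
\]
Given that a particular cycle is present, the expected number of edges that touch it is at most $\ell^2+\ell\lambda$. So the expected number of edges touching a cycle of length at most $g$ is at most
\[
\mu\sum_{\ell\ge4}(\ell^2+\ell\lambda)4^{-\ell}\le\mu\lambda.
\]

\emph{Deletion.} Given that an edge is present, each endpoint has at most $\lambda$ other neighbors in expectation. By Markov's inequality, the expected number of edges touching a node of degree above $8\lambda$ is at most $\mu\lambda^2/4$. Delete these nodes, together with all nodes on cycles of length at most $g$. In the remaining graph,
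\begin{align*}
\Ex[\#\text{edges}-D\cdot\#\text{nodes}]
&\ge\mu\lambda(3\lambda/4-1-2D)\\
&=\mu\lambda(D-1)>0.
\end{align*}
Fix an outcome where this difference is positive. Repeatedly delete nodes of degree at most $D$, which never decreases the difference. The result is a nonempty induced subgraph with properties (1) and (2). It has at most $2^{a(a+g)}$ nodes, and $a=O(\log D)$.
\end{proof}

\begin{lemma}\label{lem:rank}
If $a\ge2$ and $4\le\ell\le b-a$, then $|S|P_\ell\le(8\cdot2^{-a/2})^\ell$.
\end{lemma}
\begin{proof}
A rank-one matrix over $\mathbb F_2$ is uniquely $xy^T$ with $x,y\ne0$. Let $X\in\mathbb F_2^{a\times\ell}$ and $X'\in\mathbb F_2^{b\times\ell}$ be independent and uniform. Then $P_\ell$ is the probability of $XX'^T=0$ given that no column of either matrix vanishes. That condition has probability at least $(3/4)^{2\ell}\ge2^{-\ell}$, and it implies $\mathrm{rank}\,X\ge1$.

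If $X$ has rank $r$, some $r$ of its columns span the others. Thus
\[
\mathbb P(\mathrm{rank}\,X=r)\le\binom\ell r2^{-(a-r)(\ell-r)}.
\]
Given such an $X$, each of the $b$ rows of $X'$ lies in its kernel independently with probability $2^{-r}$. Therefore
\[
P_\ell\le2^\ell\sum_{r=1}^{\min\{a,\ell\}}\binom\ell r2^{-(a-r)(\ell-r)-rb}.
\]
We have $(a-r)(\ell-r)+rb=a\ell+r(b-a-\ell)+r^2$, which increases with $r$. Its value at $r=1$ gives $P_\ell\le4^\ell2^{-(a-1)(\ell-1)-b}$. Since $|S|\le2^{a+b}$ and $\ell-2\ge\ell/2$,
\[
|S|P_\ell\le4^\ell2^{\ell-1}2^{-a(\ell-2)}\le8^\ell2^{-a\ell/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}
\begin{proof}
Let $\cG_0$ be the graph of Theorem~\ref{thm:girth} with $g=2L+2$. The non-backtracking walks of length $L+1$ from a fixed node have distinct endpoints, so $n_0\ge D^{L+1}$. Let $\cG$ consist of $n_0^{q-1}$ disjoint copies of $\cG_0$. Then $n=n_0^q$, which gives the size bounds. Embed the copies in orthogonal subspaces. Property (3) of Theorem~\ref{thm:girth} is preserved, so $\cG$ has margin $1/4$.

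Divide the copies into $n_0^{q-2}$ groups of $n_0$ copies each. Break ties by independent uniform numbers attached to the user-item pairs. Fix an $L$-local rule, a group, and an edge $(u,i)$ of $\cG_0$. Write $(u_c,i_c)$ for this edge in copy $c$, and let $\mathcal C$ be the set of copies in the group where it is held out. For $c\in\mathcal C$, say that $(u_c,i_c)$ \emph{wins} if $u_c$ ranks $i_c$ among the first $K$ items of $\{i_{c'}:c'\in\mathcal C\}$. All these items are candidates of $u_c$, so every listed held-out edge wins.

Condition on $\mathcal C$, remove the corresponding edges from $\cG$, and fix $c\in\mathcal C$. The distance from $u_c$ to $i_c$ is now at least $2L+2$, because $\cG_0$ has no cycle of length at most $2L+2$. So the radius-$L$ balls around $u_c$ and around the items $i_{c'}$, $c'\in\mathcal C$, are pairwise disjoint, with no edges between them. It follows that their labeled balls in the training graph are independent, and that the view of $(u_c,i_{c'})$ is the disjoint union of two of them. The balls of the items $i_{c'}$, including $i_c$, also have the same distribution up to isomorphism.

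The scores of these items for $u_c$ are therefore exchangeable, and $(u_c,i_c)$ wins with probability at most $K/|\mathcal C|$. Summing over $c\in\mathcal C$, at most $K$ of the $n_0$ copies of the edge win in expectation.

For a fixed rule, the fraction of winning edges in a group thus lies in $[0,1]$ and has mean at most $K/n_0$. These fractions are independent across groups. By Hoeffding's lemma, their average is sub-Gaussian with variance proxy $1/(4n_0^{q-2})$. Its maximum over $2^b$ rules has expectation at most
\[
\frac K{n_0}+\sqrt{\frac{b\ln2}{2n_0^{q-2}}}\le\frac{K+1}{n_0},
\]
since $b\le n^{1-4/q}=n_0^{q-4}$. This bounds the selected rule, however it is selected. Dividing by $1-\rho$ gives the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Put $\nu=(\ln D)/8$, $r=\lceil2+\nu^{-1}\ln(2n)\rceil$ and $\tau=e^{-2\nu}/2=D^{-1/4}/2$. Distances below are in the training graph.

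\emph{Random clusters.} Following \cite{miller2013}, give each node $v$ an independent exponential shift $t_v$ of rate $\nu$. Assign each node $x$ to the center $v$ that maximizes $\min\{t_v,r\}-\mathrm{dist}(x,v)$, with ties going to the larger $t_v$. Nodes with the same center form a cluster, and $\pi$ denotes the partition. The choice $v=x$ has nonnegative value, so the center of $x$ is within distance $r$.

Let $J^\pi_{ui}$ indicate that $u$ and $i$ share a cluster, and let $\bm Q=\Ex_\pi\bm J^\pi$. Each $\bm J^\pi$ lies in $\mathcal B_1$, and hence so does $\bm Q$.

We claim that $Q_{ui}\ge\tau$ on every training edge. Consider the uncapped values $t_v-\mathrm{dist}(u,v)$. For every real $z$, we have $\mathbb P(t_v>z+2)\ge e^{-2\nu}\mathbb P(t_v>z)$. Condition on the other shifts and sum over $v$. This shows that the largest value leads all others by more than $2$ with probability at least $e^{-2\nu}$. In that event the same node leads at $i$, since each distance changes by at most one. Some shift exceeds $r$ with probability at most $ne^{-\nu r}\le\tau$. Thus $Q_{ui}\ge e^{-2\nu}-\tau=\tau$.

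\emph{The rule.} In each cluster, solve \eqref{eq:train} restricted to the users and items of that cluster. Take the unique minimizer of least Frobenius norm. Assemble the solutions into a matrix $\bm M^\pi$, with zeros between clusters. Output
\[
s_{ui}=\begin{cases}\Ex_\pi[M^\pi_{ui}\mid J^\pi_{ui}=1],&Q_{ui}\ge\tau/2,\\0,&\text{otherwise.}\end{cases}
\]
The cluster of $u$ lies within distance $2r$ of $u$. It is determined by the training graph and the shifts within distance $3r$ of $u$. So the rule is $3r$-local, and $r=O(\log n/\log D)$.

\emph{The error.} Let $\bm M^*\in\mathcal M$ represent $\cG$ with margin $\gamma$, and let $\circ$ denote the entrywise product. Both $\bm M^\pi$ and $\bm J^\pi\circ\bm M^*$ lie in $\mathcal B_2$, because different clusters can use orthogonal subspaces. Put $Z=\sup_{\bm M\in\mathcal B_2}|\Delta_\psi(\bm M)|$. Apply \eqref{eq:decomp} in each cluster, compare the minimizer with the restriction of $\bm M^*$, and sum over the clusters. For every $\pi$, we obtain
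\[
\sum_{u,i}J^\pi_{ui}H_{ui}(M^\pi_{ui})
\le\Delta_\psi(\bm J^\pi\circ\bm M^*)-\Delta_\psi(\bm M^\pi)\le2Z.
\]
Each $H_{ui}$ is convex and nonnegative. Jensen's inequality therefore gives
\[
H(\bm s)\le\frac{4Z}{\tau}+\gamma\,\big|\{e\in\cE:Q_e<\tau/2\}\big|.
\]

To bound the last term, let $f(z)=(\tau-z)_+$. By the claim, $f(Q_e)=0$ on every training edge. Identity \eqref{eq:transfer} and Lemma~\ref{lem:dev} then give $\Ex\sum_{e\in\cE}f(Q_e)\le9\xi$. So in expectation at most $18\xi/\tau$ edges have $Q_e<\tau/2$. The same lemma gives $\Ex Z\le36\xi$. Hence
\[
\Ex H(\bm s)\le162\xi/\tau=324D^{1/4}\xi,
\]
and Lemma~\ref{lem:pair} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bpr}}
\begin{proof}
Let $\Lambda=4\ln n$ and $f(z)=\ln(1+e^{-z})$. The function $f$ is positive, decreasing and $1$-Lipschitz.

The unit embeddings from the proof of Theorem~\ref{thm:local} span at most $n$ dimensions. Scale them by $\sqrt\Lambda$. Every edge then has score $\Lambda/2$, and every other pair has score at most $\Lambda/4$. For a training edge $(u,i)$, each held-out item $j$ of $u$ contributes $\ln2$ to \eqref{eq:bpr}. Each non-neighbor contributes at most $e^{-\Lambda/4}=1/n$. Since $32D\ln2+1\le23D$, the minimum loss is at most $23D\sum_eR_e$.

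Let $s_{ui}$ be the scores of a minimizer. Every user has at least $K$ candidates. Let $\theta_u$ be the $K$-th largest candidate score of $u$, and put $M_{ui}=s_{ui}-\theta_u$. As $|\theta_u|\le\Lambda$, the vectors $(\bm e_u,-\theta_u/\sqrt\Lambda)$ and $(\bm e_i,\sqrt\Lambda)$ show that $\bm M\in\mathcal B_{2\Lambda}$. Keeping only the $K$ listed candidates $j$ in \eqref{eq:bpr} gives
\[
K\sum_eR_ef(M_e)\le23D\sum_eR_e.
\]
By \eqref{eq:transfer} and Lemma~\ref{lem:dev},
\[
\Ex\sum_{e\in\cE}f(M_e)\le\frac{23D|\cE|}{K}+72\,\xi\ln n.
\]
A missed held-out edge has $M_e\le0$, and so $f(M_e)\ge\ln2$. The theorem follows because $23/\ln2<34$ and $72/\ln2<104$.
\end{proof}

\end{document}
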